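# DC Microgrids with Nested Nonlinear Distributed Control: Global Exponential Stability with Arbitrarily Small Leakage under Rating-Normalized Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nested controller for voltage containment and proportional current sharing of Skaga, Sadabadi and Bergna-Diaz, on connected RLC microgrids with ZI loads and bidirectional communication. Their global exponential stability (G.E.S.) theorem assumes a network-wide monotonicity condition, which fails when the integrator leakage is small, and an unquantified time-scale separation. We first show that their condition is needed at only one point, and only up to diagonal scaling. Our main result removes it altogether when each generator divides its consensus weights by its own rating and two auxiliary gains are set to zero. The converter voltages then stay within their limits, and G.E.S. holds for every Lipschitz leakage whose slope has a positive lower bound, however small, provided the integrator time constants meet an explicit bound. This bound involves the spectral gap of the communication graph. If the ratings satisfy a mild adequacy condition, it does not otherwise depend on network size or topology. Without the normalization, any two distinct ratings admit a network that is unstable with small leakage and arbitrarily slow integrators.

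**Index Terms.** DC microgrids, nested nonlinear control, global exponential stability, voltage containment, current sharing.

## I. Introduction

Converter-interfaced sources in a DC microgrid are expected to share the load in proportion to their ratings and to keep their voltages within a narrow band. The two requirements compete, because currents are set by voltage differences. A controller for an expandable grid must reconcile them using neighbor-to-neighbor communication, and its stability certificate should survive the addition of lines, loads and distributed generators (DGs).

### A. Literature Review and Research Gap

Consensus controllers such as [5], [6] combine current sharing with regulation of an average voltage, which does not bound the individual voltages. Abdolmaleki and Bergna-Diaz [4] obtained individual bounds by passing a leaky integrator through a saturation and supplying its set-point from a distributed optimizer. Stability certificates for variants of this design were derived for fast communication in [2] and for slow communication in [3]. The former needs a large permanent leakage, and the latter a monotonicity hypothesis on a steady-state map.

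The closest result is Theorem 2 of Skaga, Sadabadi and Bergna-Diaz [1], where only the local integrators must be slow. It has three limitations. First, its monotonicity hypothesis must be checked at all integrator states and for each topology, and it is enforced by adding leakage, which degrades current sharing. Second, the required time-scale separation is not quantified. Third, the proof needs an unsaturated term in the voltage command, so containment is only approximate. The dependence on the network and the unsaturated term are both named as open issues in [1].

General low-gain results rely on a contraction property of the reduced dynamics [7]. Global anti-windup results for networks with M-matrix-type coupling treat first-order agents [8], without line or consensus dynamics.

### B. Contributions

We keep the model and the controller equations of [1], and prove the following.

- For the unchanged closed loop, diagonal stability of one constant matrix implies G.E.S. above an explicit integrator time constant (Theorem 1). This strictly extends [1, Theorem 2].
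- With rating-normalized consensus weights and the two auxiliary gains of [1] set to zero, no monotonicity test is needed (Theorem 2, the main result). Containment is exact, and any positive leakage slope gives G.E.S. under a closed-form bound on the time constants. For equal ratings, the weights of [1] are already of the normalized form.
- In the same setting, with a dead-zone leakage, the currents converge to exact proportional sharing whenever this is feasible with integrator states in the dead zone (Corollary 1).
- The normalization cannot be omitted from Theorem 2, and its bound cannot be multiplied by any constant below $1/6$ (Theorem 3).

Several tools are classical. We use integral storage functions and diagonal stability [9], [10]; one such storage function appears in [3]. Our second network identity is related to the mixed potential of Brayton and Moser [11]. The passage from quadratic integral bounds to exponential stability follows the idea in [12]. Division by a positive steady state is the ground-state (Doob) transform, and the $\ell_1$ argument in Corollary 1 is of the kind used in [8].

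Section II gives the model and Section III the stability results. Section IV discusses tuning and its limits, Section V treats the benchmark of [1], and Section VI concludes.

## II. System Modeling and Control Framework

The grid has DGs $i\in\mathcal G=\{1,\dots,n\}$ with $n\ge2$, lines $j\in\mathcal E$ and buses $k\in\mathcal N$. The network is connected, and each DG feeds one bus. DG $i$ has rated current $r_i>0$, current $I_i$ and per-unit current $x_i=I_i/r_i$. We write $\Lambda=\operatorname{diag}(1/r_i)$, $\mathbb I$ for the identity, $\mathbf 1$ for the vector of ones, and $A|_{\rm sym}=(A+A^\top)/2$. The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$.

### A. Nonlinear Nested Distributed Control Framework

With $u_i$ the converter voltage, the objectives are
$$
V_{\min}\le u_i(t)\le V_{\max}\quad(t\ge0),\qquad \lim_{t\to\infty}\big(x_i(t)-x_l(t)\big)=0\quad(i,l\in\mathcal G).\tag{1}
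$$
Let $V^*$ and $\Delta$ be the midpoint and half-width of the voltage band. The controller of [1] is
$$
\begin{aligned}
u&=\omega(v)-\mu\Lambda\lambda,\qquad \omega(v_i)=V^*+\Delta\tanh(v_i/\Delta),\\
\tau\dot v&=-g(v)+K(\lambda-x),\\
\tau_p\dot\lambda&=x-\lambda-\mathcal L\zeta-k_c\mathcal L\lambda,\\
\tau_d\dot\zeta&=\mathcal L\lambda-\mathcal B_\zeta\zeta .
\end{aligned}\tag{2}
$$
Here $\tau,K,\tau_p,\tau_d$ are positive diagonal matrices with entries $\tau_i,K_i,\tau_i^p,\tau_i^d$. The scalars $\mu,k_c,\mathcal B_\zeta$ are nonnegative, and $(\mathcal Ly)_i=\sum_l a_{il}(y_i-y_l)$. Note that $0<\omega'\le1=\omega'(0)$.

**Assumption 1 (Leakage).** We have $g(v)=\operatorname{col}(g_i(v_i))$, where each $g_i$ is globally Lipschitz and all its difference quotients are at least some $\gamma_i\ge0$. We put $\Gamma=\operatorname{diag}(\gamma_i)$.

The leakage used in [1] is
$$
g_i(v)=(\rho(v)+\mathcal B_i^v)v,\qquad 
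\rho(v)=\alpha\Big(1+\tfrac12\tanh\big(b(v-v_0)\big)-\tfrac12\tanh\big(b(v+v_0)\big)\Big),\tag{3}
$$
with $\alpha,b,v_0>0$ and permanent leakage $\mathcal B^v_i\ge0$. The function $\rho$ is positive, even and increasing in $|v|$. Hence (3) satisfies Assumption 1 with $\gamma_i=g_i'(0)=\rho(0)+\mathcal B_i^v$, which is positive even when $\mathcal B_i^v=0$.

### B. Dynamical Model of the Closed-Loop DC Microgrid

The controller acts on
$$
\begin{aligned}
L^{\mathcal G}\dot I&=u-\beta^{\mathcal G}V-R^{\mathcal G}I,\\
L^{\mathcal E}\dot I^{\mathcal E}&=-\beta^{\mathcal E}V-R^{\mathcal E}I^{\mathcal E},\\
C\dot V&=\beta^{\mathcal E\top}I^{\mathcal E}+\beta^{\mathcal G\top}I-GV-I^{\rm cte}.
\end{aligned}\tag{4}
$$
The inductance, resistance, capacitance and load conductance matrices are positive diagonal, and $I^{\rm cte}$ is an arbitrary constant vector. The matrix $\beta^{\mathcal E}$ is the line incidence matrix. Row $i$ of $\beta^{\mathcal G}$ has a single nonzero entry, equal to $1$, at the bus of DG $i$.

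**Assumption 2 (Communication).** There are symmetric weights $\hat a_{il}\ge0$ of a connected graph such that one of the following holds.

- **(S)** *Symmetric weights:* $a_{il}=\hat a_{il}$, with any $\mu\ge0$ and $\mathcal B_\zeta\ge0$. We put $\sigma_i=1$.
- **(N)** *Normalized weights:* $a_{il}=\hat a_{il}/r_i$, with $\mu=\mathcal B_\zeta=0$. We put $\sigma_i=r_i$.

Setting (S) contains that of [1]. In setting (N), each DG still needs only its own rating. In both, $\mathcal L$ is self-adjoint and positive semidefinite for the inner product with weights $\sigma_i$, and its kernel is spanned by $\mathbf 1$. Its smallest positive eigenvalue is denoted by $\ell$.

If $\mathcal B_\zeta=0$, then $\sum_i\sigma_i\tau_i^d\zeta_i$ is conserved, and adding a multiple of $\mathbf 1$ to $\zeta$ affects no other variable. In that case we fix this sum at zero. Uniqueness and stability refer to the resulting state space.

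## III. System Steady State and Stability

### A. Equilibrium Analysis

Let $z=(I,I^{\mathcal E},V,\lambda,\zeta)$, $e=x-\lambda$, $m_i=\tau_i/K_i$, $m=\min_i m_i$ and $f_i=g_i/K_i$. The closed loop (2), (4) has the form
$$
\dot z=\mathbf Az+\mathbf B\omega(v)+\text{const},\qquad e=\mathbf Cz,\qquad m_i\dot v_i=-f_i(v_i)-e_i .\tag{5}
$$

**Lemma 1 (Steady State).** *The matrix $\mathbf A$ is Hurwitz. If $\Gamma>0$, then (5) has an equilibrium.*

*Proof.* Consider $\dot z=\mathbf Az$. Let $H_1$ be the energy in the inductors and capacitors, and let $H_2=\frac12\sum_i\sigma_i(\tau_i^p\lambda_i^2+\tau_i^d\zeta_i^2)$.

If $\mu>0$, we are in setting (S), and the coupling terms cancel in $\dot H_1+\mu\dot H_2$. This derivative is nonpositive. It vanishes only if the currents, the voltages, $\lambda$ and $\mathcal B_\zeta\zeta$ all vanish. On an invariant set with this property, $\mathcal L\zeta=0$, and so $\zeta=0$. LaSalle's principle gives the claim. If $\mu=0$, the system is a cascade, and the same argument applies to its two blocks separately.

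Let $M=-\mathbf C\mathbf A^{-1}\mathbf B$. Equilibria correspond to fixed points of $v\mapsto f^{-1}(-M\omega(v)+\text{const})$. For $\Gamma>0$ this map is continuous and bounded, so Brouwer's theorem applies. ∎

Let $Y_{\mathcal E}=\beta^{\mathcal E\top}(R^{\mathcal E})^{-1}\beta^{\mathcal E}$. The irreducible nonsingular M-matrix $Y_{\mathcal E}+G$ has an entrywise positive inverse. We denote by $Y$ the steady-state matrix from $u$ to $I$ in (4) when $I^{\rm cte}=0$.

The main proof uses the steady voltages $p$ that arise when $I=r$ and $I^{\rm cte}=0$:
$$
(p_k)_{k\in\mathcal N}=(Y_{\mathcal E}+G)^{-1}\beta^{\mathcal G\top}r,\qquad p_i=p_k+R_ir_i\quad\text{for DG $i$ at bus $k$}.
$$
All these numbers are positive. Let $r_{(k)}$ be the total rating connected to bus $k$, and define
$$
\begin{gathered}
\varepsilon=\min\Big\{\min_{i\in\mathcal G}R_ir_i,\ \min_{k\in\mathcal N}p_k\Big\},\qquad 
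T_L=\max_{j\in\mathcal G\cup\mathcal E}\frac{L_j}{R_j},\\
T_C=\max_{k\in\mathcal N}\frac{C_k}{2G_k+r_{(k)}/\varepsilon},\qquad 
T_\lambda=2\max_i\tau_i^p+\frac{\max_i\tau_i^d}{\ell^2}.
\end{gathered}\tag{6}
$$

### B. Dissipation Inequalities

Fix an equilibrium $(\bar v,\bar z)$. In the stability proofs, $z$, its components, $x$ and $e$ denote deviations from this equilibrium. Put $\tilde v=v-\bar v$, $w=\omega(v)-\omega(\bar v)$ and $\tilde f=f(v)-f(\bar v)$, so that
$$
\dot z=\mathbf Az+\mathbf Bw,\qquad m_i\dot v_i=-\tilde f_i-e_i .
$$

We write $F_1\lesssim F_2$ if there is a fixed quadratic form $Q(w,z)$, of any sign, such that $F_1\le F_2+\dot Q$ along all solutions. We write $F_1\simeq F_2$ if equality holds. **These symbols hide no multiplicative constants.** Since $\dot z$ is linear in $(w,z)$, the form $Q$ may also involve $\dot z$.

Define the nonnegative functions
$$
\Phi_i=\int_{\bar v_i}^{v_i}\big(\omega(y)-\omega(\bar v_i)\big)\,dy,\qquad 
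\Psi_i=\int_{\bar v_i}^{v_i}\big(f_i(y)-f_i(\bar v_i)\big)\omega'(y)\,dy .
$$
As $0<\omega'\le1$, we have $\tilde f_iw_i\ge(\gamma_i/K_i)w_i^2$ and $\dot v_i\dot w_i\ge\dot w_i^2$. Since $\dot\Phi_i=w_i\dot v_i$ and $\dot\Psi_i=\tilde f_i\dot w_i$, it follows that
$$
m_i\dot\Phi_i\le-\frac{\gamma_i}{K_i}w_i^2-w_ie_i,\qquad \dot\Psi_i\le-m\,\dot w_i^2-\dot w_ie_i .\tag{7}
$$

**Lemma 2 (From Dissipation to G.E.S.).** *Let $S$ be a nonnegative linear combination of the $\Phi_i$ and $\Psi_i$. Suppose that $\dot S\lesssim-F$ with $F\ge0$. Then $\int_0^\infty F\,dt<\infty$ along every solution. If also $\Gamma>0$ and $F\ge\delta|w|^2$ for some $\delta>0$, then the equilibrium is unique and globally exponentially stable.*

*Proof.* The vector field is globally Lipschitz, say with constant $\kappa$, so solutions exist for all time. Integration gives
$$
\int_0^tF\le S(0)-Q(0)+Q(t).
$$
The signal $w$ is bounded, and hence so are $z$ and $Q$. This proves the first claim.

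Under the extra hypotheses, $w\in L^2$, and so $z\in L^2$. Thus $Q(t)\to0$ along a sequence of times tending to infinity. Let $X=(\tilde v,z)$. Since $S$ is bounded by a multiple of $|\tilde v|^2$, we obtain $\int_0^\infty|w|^2\le c_1|X(0)|^2$, with $c_1$ independent of the solution.

A bound of the same form holds for $z$, because $\mathbf A$ is Hurwitz. It then holds for $\tilde v$, because $m_i\tilde v_i\dot v_i\le-(\gamma_i/K_i)\tilde v_i^2-\tilde v_ie_i$. Therefore $W(t)=\int_t^\infty|X|^2$ satisfies
$$
\frac{|X(t)|^2}{2\kappa}\le W(t)\le c_2|X(t)|^2,\qquad \dot W=-|X|^2\le-\frac{W}{c_2}.
$$
The lower bound uses $|X(t+t')|\ge \exp(-\kappa t')|X(t)|$. Hence $|X(t)|^2\le2\kappa c_2\exp(-t/c_2)|X(0)|^2$. Global attraction implies uniqueness. ∎

For the rest of this subsection we work in setting (N). The *nodes* are the DG terminals and the buses, with voltage deviations $U=(w,V)$. The *branches* are $j\in\mathcal G\cup\mathcal E$, with currents $J=(I,I^{\mathcal E})$. For a node vector $y$, let $\nabla_jy$ be its drop along branch $j$, so that
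$$
L_j\dot J_j=\nabla_jU-R_jJ_j .
$$
Let $\hat p_j\ge\varepsilon$ be the mean of $p$ over the two ends of branch $j$.

We write $\langle y,y'\rangle=\sum_{i\in\mathcal G}r_iy_iy_i'$ and $\|y\|^2=\langle y,y\rangle$; these involve the DG entries only. With $r_\Sigma=\sum_ir_i$, put
$$
\lambda_0=\frac{\langle\mathbf 1,\lambda\rangle}{r_\Sigma},\qquad \lambda_\perp=\lambda-\lambda_0\mathbf 1,\qquad \varphi=U/p\ \ \text{(nodewise)},\qquad \psi=\varphi-\lambda_0\mathbf 1,
$$
and
$$
E=\sum_j\frac{\hat p_j}{R_j}(\nabla_j\psi)^2+\frac12\|\psi\|^2+\frac12\sum_kG_kp_k\psi_k^2 .
$$

**Lemma 3 (Network Identities).** *In setting (N),*
$$
\langle\varphi,e\rangle\simeq E-\langle\psi,\lambda_\perp\rangle-\langle\lambda_\perp,\tau_p\dot\lambda\rangle+\sum_kC_k\psi_k\dot V_k-\sum_j\frac{L_j}{R_j}(\nabla_j\psi)\dot J_j,\tag{8}
$$
$$
\langle\dot w,e\rangle\simeq\langle\dot w,\psi-\lambda_\perp\rangle+\sum_kC_k\dot V_k^2-\sum_jL_j\dot J_j^2,\tag{9}
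$$
$$
\varepsilon\|\dot x\|^2\le\sum_jR_j\dot J_j^2\lesssim\varepsilon^{-1}\|\dot w\|^2,\tag{10}
$$
$$
\|\lambda_\perp\|^2+2|\langle\lambda_\perp,\tau_p\dot\lambda\rangle|\lesssim (T_\lambda/\varepsilon)^2\|\dot w\|^2 .\tag{11}
$$

*Proof.* For every node vector $y$, Kirchhoff's current law for the trajectory and for the steady state $p$ gives
$$
\langle y,x\rangle=\sum_j(\nabla_jy)J_j+\sum_ky_k(C_k\dot V_k+G_kV_k),\tag{12}
$$
$$
\langle y,\mathbf 1\rangle=\sum_j\frac{\nabla_jy\,\nabla_jp}{R_j}+\sum_ky_kG_kp_k .\tag{13}
$$
In particular, $\sum_kG_kp_k=r_\Sigma$.

*Proof of (8).* Take $y=\varphi$ in (12). Substitute $J_j=(\nabla_jU-L_j\dot J_j)/R_j$ and
$$
\nabla_j\varphi\,\nabla_jU=\hat p_j(\nabla_j\varphi)^2+\tfrac12\nabla_j(\varphi^2)\nabla_jp .
$$
Using (13) with $y=\varphi^2$, together with $\nabla_j\varphi=\nabla_j\psi$ and $\varphi_k\dot V_k\simeq0$, we obtain
$$
\langle\varphi,x\rangle\simeq\sum_j\frac{\hat p_j}{R_j}(\nabla_j\psi)^2+\frac12\|\varphi\|^2+\frac12\sum_kG_kp_k\varphi_k^2-\sum_j\frac{L_j}{R_j}(\nabla_j\psi)\dot J_j .
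$$
Subtract $\langle\varphi,\lambda\rangle=\lambda_0\langle\varphi,\mathbf 1\rangle+\langle\psi,\lambda_\perp\rangle$, and use $\varphi^2=\psi^2+2\lambda_0\varphi-\lambda_0^2$ at each node. This yields
$$
\langle\varphi,e\rangle\simeq E-\langle\psi,\lambda_\perp\rangle-\sum_j\frac{L_j}{R_j}(\nabla_j\psi)\dot J_j+\lambda_0\Big(\sum_kG_kV_k-r_\Sigma\lambda_0\Big).
$$
The normalization gives $\langle\mathbf 1,\mathcal Ly\rangle=0$ for all $y$. By (2), and by (12) with $y=\mathbf 1$, the last bracket therefore equals $\langle\mathbf 1,\tau_p\dot\lambda\rangle-\sum_kC_k\dot V_k$. Finally,
$$
\lambda_0\langle\mathbf 1,\tau_p\dot\lambda\rangle=\langle\lambda-\lambda_\perp,\tau_p\dot\lambda\rangle\simeq-\langle\lambda_\perp,\tau_p\dot\lambda\rangle,\qquad 
-\lambda_0\dot V_k=(\psi_k-\varphi_k)\dot V_k\simeq\psi_k\dot V_k .
$$

*Proof of (9).* Take $y=\dot U$ in (12). We have $V_k\dot V_k\simeq0$ and
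$$
(\nabla_j\dot U)J_j\simeq-(\nabla_jU)\dot J_j\simeq-L_j\dot J_j^2 .
$$
Also $\lambda=\varphi-\psi+\lambda_\perp$ on the DG entries, and $\langle\dot w,\varphi\rangle\simeq0$. Hence $-\langle\dot w,\lambda\rangle\simeq\langle\dot w,\psi-\lambda_\perp\rangle$.

*Proof of (10).* The first inequality follows from $R_ir_i\ge\varepsilon$. For the second, differentiate (12) for fixed $y$, and then set $y=\dot U$. This gives
$$
\sum_jR_j\dot J_j^2+\sum_kG_k\dot V_k^2\simeq\langle\dot w,\dot x\rangle\le\frac{\|\dot w\|^2}{2\varepsilon}+\frac12\sum_jR_j\dot J_j^2 .
$$

*Proof of (11).* Put $T_p=\max_i\tau_i^p$ and $T_d=\max_i\tau_i^d/\ell^2$. Differentiating (2) gives
$$
\tau_p\ddot\lambda+(\mathbb I+k_c\mathcal L)\dot\lambda+\mathcal L\tau_d^{-1}\mathcal L\lambda=\dot x .
$$
Pairing with $\dot\lambda$ gives $\|\dot\lambda\|^2\lesssim\langle\dot x,\dot\lambda\rangle$, and so $\|\dot\lambda\|^2\lesssim\|\dot x\|^2$. Pairing with $\lambda_\perp$ gives
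$$
\frac{\|\lambda_\perp\|^2}{T_d}\le\langle\mathcal L\lambda,\tau_d^{-1}\mathcal L\lambda\rangle\simeq\langle\lambda_\perp,\dot x\rangle+\langle\dot\lambda_\perp,\tau_p\dot\lambda\rangle\lesssim\frac{\|\lambda_\perp\|^2}{2T_d}+\Big(\frac{T_d}2+T_p\Big)\|\dot x\|^2 .
$$
Thus $\|\lambda_\perp\|^2\lesssim T_1^2\|\dot x\|^2$, where $T_1=T_d+T_p$. Moreover,
$$
2|\langle\lambda_\perp,\tau_p\dot\lambda\rangle|\le T_p\big(\|\lambda_\perp\|^2/T_1+T_1\|\dot\lambda\|^2\big)\lesssim2T_pT_1\|\dot x\|^2 .
$$
Since $T_1^2+2T_pT_1\le T_\lambda^2$, (11) follows from (10). ∎

### C. Lyapunov Stability Analysis

In the present notation, [1, Theorem 2] concerns setting (S) with $\mu,\mathcal B_\zeta>0$ and the leakage (3). It asserts G.E.S. for sufficiently large $\tau$ if
$$
\big[\operatorname{diag}(g_i'(v_i))+KM\operatorname{diag}(\omega'(v_i))\big]\big|_{\rm sym}>0\quad\text{for all }v.\tag{14}
$$
We first weaken this hypothesis without changing the closed loop. Let $h$ be the $H_\infty$ norm of $\mathbf C\mathbf A^{-1}(s\mathbb I-\mathbf A)^{-1}\mathbf B$.

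**Theorem 1 (A Single Matrix Test).** *Let Assumptions 1 and 2 hold with $\Gamma>0$. Suppose that there are a positive diagonal matrix $D$ and a number $\delta>0$ with*
$$
\big[D(K^{-1}\Gamma+M)\big]\big|_{\rm sym}\ge\delta\,\mathbb I .\tag{15}
$$
*If $\tau_i/K_i>2h\max\{1,|D||M|/\delta\}$ for all $i$, then for every $I^{\rm cte}$ the closed loop has a unique equilibrium, and it is globally exponentially stable.*

*Proof.* Choose $h_1>h$ such that the bound on $\tau_i/K_i$ still holds with $h_1$ in place of $h$. We have $e=Mw+d$, where $d=\mathbf C\mathbf A^{-1}\dot z$ and $\ddot z=\mathbf A\dot z+\mathbf B\dot w$. The bounded real lemma provides a quadratic form in $\dot z$ whose derivative is at most $h_1^2|\dot w|^2-|d|^2$. That is, $|d|^2\lesssim h_1^2|\dot w|^2$.

From (7), (15) and Young's inequality,
$$
\sum_iD_im_i\dot\Phi_i\le-\delta|w|^2+|D||w||d|\lesssim-\frac\delta2|w|^2+\frac{|D|^2h_1^2}{2\delta}|\dot w|^2 .
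$$
From (7), $|e|^2\le2|M|^2|w|^2+2|d|^2$ and $m>2h_1$,
$$
\sum_i\dot\Psi_i\le-\frac m2|\dot w|^2+\frac{|e|^2}{2m}\lesssim-\frac m4|\dot w|^2+\frac{|M|^2}{m}|w|^2 .
$$
Add $2|D|^2h_1^2/(\delta m)$ times the second inequality to the first. The terms in $\dot w$ cancel, and the coefficient of $|w|^2$ is
$$
-\frac\delta2+\frac{2|D|^2|M|^2h_1^2}{\delta m^2}<0 .
$$
Lemmas 1 and 2 complete the proof. ∎

**Remark 1.** Condition (14) at the single point $v=0$ is (15) with $D=K$. Thus Theorem 1 contains [1, Theorem 2]. Section V-A shows that the extension is strict.

**Remark 2.** On every network, (14) fails when the leakage is small. Indeed, in setting (S) we have $\mathbf 1^\top M=0$ and $M\ne0$, so $M_{il}\ne0$ for some $i\ne l$. Take $v_l=0$ and $v_i$ large. The principal minor of $[KM\operatorname{diag}(\omega')]|_{\rm sym}$ on $\{i,l\}$ is then negative. At this $v$, (14) fails once $\alpha$ and the permanent leakages are small enough.

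With normalized weights, no matrix test is needed.

**Theorem 2 (Global Exponential Stability with Arbitrarily Small Leakage).** *Consider setting (N), let Assumption 1 hold with $\Gamma>0$, and suppose that*
$$
\boxed{\ \tau_i\ \ge\ \frac{K_i}{\varepsilon}\,\big(2T_L+3T_C+T_\lambda\big)\qquad\text{for all }i\in\mathcal G,\ }\tag{16}
$$
*with the constants defined in (6). Then for every $I^{\rm cte}$ the closed loop has a unique equilibrium, and it is globally exponentially stable. Every solution satisfies $V_{\min}<u_i(t)<V_{\max}$ for all $i$ and $t\ge0$.*

*Proof.* Containment holds because $u=\omega(v)$. Take an equilibrium from Lemma 1, and put
$$
q_L=\frac{T_L}\varepsilon,\quad q_\lambda=\frac{T_\lambda}\varepsilon,\quad q_C=\frac{T_C+T_L/24}\varepsilon,\quad q_0=q_L+q_\lambda,\quad \nu=q_0+2q_C,\quad\theta=1-\frac{q_C}\nu .
$$
Note that $0<\theta<1$. Adding $\nu$ times (9) to (8) gives
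$$
\langle\varphi+\nu\dot w,e\rangle\simeq E+F_C+F_L+F_\lambda,
$$
where
$$
\begin{aligned}
F_C&=\sum_kC_k(\psi_k\dot V_k+\nu\dot V_k^2),\\
F_L&=-\sum_j\frac{L_j}{R_j}(\nabla_j\psi)\dot J_j-\nu\sum_jL_j\dot J_j^2,\\
F_\lambda&=\langle\psi,\nu\dot w-\lambda_\perp\rangle-\nu\langle\dot w,\lambda_\perp\rangle-\langle\lambda_\perp,\tau_p\dot\lambda\rangle .
\end{aligned}
$$

*Step 1: capacitors.* On the branch from DG $i$ to bus $k$, we have $\hat p_i/R_i\ge r_i/2$. Also $(\psi_i-\psi_k)^2+\psi_i^2\ge\psi_k^2/2$. Hence
$$
4E\ge\sum_k(r_{(k)}+2\varepsilon G_k)\psi_k^2\ge\frac{\varepsilon}{T_C}\sum_kC_k\psi_k^2 .
$$
Completing the square in $\dot V_k$ gives
$$
E+F_C\ge E-\frac1{4\nu}\sum_kC_k\psi_k^2\ge\Big(1-\frac{T_C}{\varepsilon\nu}\Big)E=\theta E+\frac{q_L}{24\nu}E .
$$
The next two steps use the first two of the three terms of $\theta E$.

*Step 2: inductors.* Complete the square in $\nabla_j\psi$, and use $\hat p_j\ge\varepsilon$ and (10):
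$$
\theta\sum_j\frac{\hat p_j}{R_j}(\nabla_j\psi)^2+F_L\ge-\Big(\frac{T_L^2}{4\theta\varepsilon}+\nu T_L\Big)\sum_jR_j\dot J_j^2\gtrsim-\Big(\frac{q_L^2}{4\theta}+\nu q_L\Big)\|\dot w\|^2 .
$$

*Step 3: consensus.* Put $\chi=1/\theta-1/2\ge1/2$. Minimize over $\psi$, then use Young's inequality and (11):
$$
\begin{aligned}
\frac\theta2\|\psi\|^2+F_\lambda
&\ge-\frac{\nu^2\|\dot w\|^2+\|\lambda_\perp\|^2}{2\theta}+\Big(\frac1\theta-1\Big)\nu\langle\dot w,\lambda_\perp\rangle-\langle\lambda_\perp,\tau_p\dot\lambda\rangle\\
&\ge-\chi\Big(\nu^2\|\dot w\|^2+\|\lambda_\perp\|^2+2|\langle\lambda_\perp,\tau_p\dot\lambda\rangle|\Big)\\
&\gtrsim-\chi(\nu^2+q_\lambda^2)\|\dot w\|^2 .
\end{aligned}
$$

*Step 4: summation.* The three steps give
$$
\langle\varphi+\nu\dot w,e\rangle\gtrsim\frac{q_L}{24\nu}E-\nu q^*\|\dot w\|^2,\qquad q^*=q_L+\frac{q_L^2}{4\theta\nu}+\chi\nu+\frac{\chi q_\lambda^2}{\nu}.
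$$
Here $\theta\nu=q_0+q_C\ge q_L$ and $\chi=(q_0+3q_C)/(2(q_0+q_C))$. Clearing denominators shows that $\chi\nu\le q_0/2+3q_C$ and $\chi/\nu\le1/(2q_0)$. Therefore, by (16),
$$
q^*\le\tfrac74q_L+q_\lambda+3q_C=\frac{\tfrac{15}8T_L+3T_C+T_\lambda}{\varepsilon}\le m-\frac{q_L}8 .
$$
Now let $S=\sum_ir_i(m_i\Phi_i/p_i+\nu\Psi_i)$. By (7),
$$
\begin{aligned}
\dot S&\le-\sum_i\frac{r_i\gamma_i}{K_ip_i}w_i^2-\nu m\|\dot w\|^2-\langle\varphi+\nu\dot w,e\rangle\\
&\lesssim-\sum_i\frac{r_i\gamma_i}{K_ip_i}w_i^2-\frac{q_L}{24\nu}E-\frac{\nu q_L}8\|\dot w\|^2 .
\end{aligned}\tag{17}
$$
Lemma 2 completes the proof. ∎

The derivation of (17) does not use $\Gamma>0$. The inequality therefore holds at any equilibrium, even if the leakage vanishes on an interval. This lets us address the second objective in (1).

**Corollary 1 (Proportional Current Sharing).** *Consider setting (N) under Assumption 1. Suppose that sharing is feasible: some constant $u^\circ=\omega(v^\circ)\in(V_{\min},V_{\max})^n$ produces equal steady per-unit currents in (4).*

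*(a) Every equilibrium satisfies*
$$
\sum_i\big|\bar I_i-r_i\lambda_s\big|\le2\sum_i\frac{r_i}{K_i}|g_i(v_i^\circ)|,\qquad \lambda_s=\frac{\sum_i\bar I_i}{r_\Sigma}.\tag{18}
$$

*(b) If $g(v^\circ)=0$ and (16) holds, then every solution satisfies both objectives in (1) exactly.*

*Proof.* (a) At an equilibrium, $\bar\lambda=\lambda_s\mathbf 1$. Comparison with the steady state of $u^\circ$ gives
$$
-\Lambda^{-1}f(\bar v)=\bar I-r\lambda_s=M_0\big(\omega(\bar v)-u^\circ\big),\qquad M_0=Y-r\mathbf 1^\top Y/r_\Sigma .
$$
With $I^{\rm cte}=0$, a unit voltage at one DG and zero at the others produces nonnegative bus voltages. Thus $Y$ has nonpositive off-diagonal entries, and $\mathbf 1^\top Y\ge0$. It follows that $M_0$ has nonpositive off-diagonal entries and zero column sums. Consequently $\operatorname{sign}(y)^\top M_0y\ge0$ for all $y$.

Put $\varsigma_i=\operatorname{sign}(\bar v_i-v_i^\circ)$. Then $\sum_ir_i\varsigma_if_i(\bar v_i)\le0$. Since $f_i$ is nondecreasing,
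$$
\sum_ir_i|f_i(\bar v_i)-f_i(v_i^\circ)|=\sum_ir_i\varsigma_i\big(f_i(\bar v_i)-f_i(v_i^\circ)\big)\le\sum_ir_i|f_i(v_i^\circ)| .
$$
The triangle inequality gives (18).

(b) The point $v^\circ$ defines an equilibrium, and we take deviations from it. By (17) and Lemma 2, $\dot w$ and $\psi$ belong to $L^2$. Since $\ddot z=\mathbf A\dot z+\mathbf B\dot w$, we have $\dot z\in L^2$ and $\dot z\to0$. As $\psi$ is linear in $(w,z)$, also $\dot\psi\in L^2$, and hence $\psi\to0$.

Now $z=-\mathbf A^{-1}\mathbf Bw+\mathbf A^{-1}\dot z$ gives $x=\Lambda Yw+o(1)$. We have $w_i=p_i(\lambda_0+\psi_i)$ and $Y(p_i)_{i\in\mathcal G}=r$. Therefore $x=\lambda_0\mathbf 1+o(1)$. The per-unit currents at the equilibrium are equal, so (1) follows. ∎

## IV. Tuning Guidelines for Stability Guarantees

### A. Decentralized Tuning for G.E.S.

Theorem 2 suggests the following procedure. Set $\mu=\mathcal B_\zeta=0$, let each DG divide its communication weights by its rating, and choose $\tau_i/K_i$ according to (16). The leakage does not enter (16), so it can be chosen afterwards.

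The voltages $p_k$ are the only electrical quantities in (6) that require a network calculation. They drop out, giving $\varepsilon=\varepsilon_0:=\min_iR_ir_i$, under either of the following *adequacy conditions*.

1. Every bus satisfies $r_{(k)}\ge\varepsilon_0G_k$.
2. For some $I^{\rm cte}\ge0$, the network has a steady state with $I\le r$ and all bus voltages at least $\varepsilon_0$.

Both imply $p_k\ge\varepsilon_0$, because $(Y_{\mathcal E}+G)^{-1}$ is entrywise positive. The second is mild, since $\varepsilon_0$ is only the rated drop across an output resistor. In Section V it is $0.24$ V on a $48$ V grid. Under either condition, one tuning serves all networks that obey common bounds on the component data and a common lower bound on $\ell$.

For the leakage (3), one may take $\mathcal B^v_i=0$. If sharing is feasible with $|v_i^\circ|<v_0$, then
$$
|g_i(v_i^\circ)|\le2\alpha|v_i^\circ|\exp\big(-2b(v_0-|v_i^\circ|)\big).
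$$
By (18), the sharing error tends to zero exponentially in $b$, while G.E.S. holds with the same $\tau$. The dead zone $g_i(v)=\alpha\operatorname{sign}(v)\max\{|v|-v_0,0\}$ gives exact sharing under the same feasibility condition, by Corollary 1(b). In that case equilibria are not unique, and we do not claim G.E.S.

### B. Necessity of the Normalization and the Time-Scale Bound

Stability of rank-one perturbations of singular M-matrices is known to be delicate [13]. Such a matrix arises here when the weights are symmetric and the ratings differ.

**Theorem 3 (Limits of the Certificate).** *Let the leakage be given by (3).*

*(a) Fix any two ratings $r'>r''>0$. There are a radial network, with one DG of rating $r'$ or $r''$ at each bus, and numbers $m_i^0>0$, with the following property. Fix any symmetric weights and any $K,\tau_p,\tau_d,k_c$ in setting (S). For all sufficiently small $\mu$, $\mathcal B_\zeta$ and $\gamma_i=g_i'(0)$, there are positive current loads such that the closed loop with $\tau_i=\Theta K_im_i^0$ has an unstable equilibrium for every sufficiently large $\Theta$.*

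*(b) Theorem 2 is false if the right-hand side of (16) is multiplied by any positive constant smaller than $1/6$.*

*Proof.* (a) Take a tree with $n_0$ leaves at level $0$ and one node at each of the levels $1,\dots,H$. The parent of a node below level $H$ is the node at the next level. Choose an integer $N\ge3$ with
$$
(r'/r'')^{1/N}\cos(\pi/N)>1,
$$
which holds for all large $N$. Give level $l$ the rating $r^{(l)}=r'$ if $\lfloor l/N\rfloor$ is even, and $r^{(l)}=r''$ otherwise.

Let $P_0$ be the matrix for which $\dot y=-P_0y$ transfers the content of each non-root node to its parent at unit rate. On $\operatorname{Re}s>0$, put
$$
Z(s)=\mathbf 1^\top\Lambda(s\mathbb I+P_0)^{-1}r,\qquad \xi=\frac1{1+s}.
$$
Letting first $n_0\to\infty$ and then $H\to\infty$, we have, locally uniformly,
$$
\frac{Z(s)}{n_0r'}\ \longrightarrow\ \sum_{l<H}\frac{\xi^{l+1}}{r^{(l)}}+\frac{\xi^H}{s\,r^{(H)}}\ \longrightarrow\ \frac{\xi\,(1/r'+\xi^N/r'')}{(1-\xi)(1+\xi^N)} .
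$$
The last function vanishes at $s=(r'/r'')^{1/N}\exp(\mathrm i\pi/N)-1$, which has positive real part. Applying Hurwitz's theorem twice, we can fix $H$ and $n_0$ so that $Z(s_0)=0$ for some $s_0$ with $\operatorname{Re}s_0>0$.

Let $y=(s_0\mathbb I+P_0)^{-1}r\ne0$. Then $P_0y=r-s_0y$ and $\mathbf 1^\top\Lambda y=0$. Hence
$$
-\big(\mathbb I-r\mathbf 1^\top\Lambda/n\big)P_0\,y=s_0y .\tag{19}
$$

We now realize this matrix approximately by a microgrid. For a node $i$ at level $l$, put $c_i=\vartheta^{-l}$ and $m_i^0=c_i/r_i$, and give the line to its parent the conductance $c_i$. As $\vartheta\to0$, we have $Y_{\mathcal E}\operatorname{diag}(c)^{-1}\to P_0$. Take $R_i=\eta/r_i$ and $G_k=\eta$, so that $Y\to Y_{\mathcal E}$ as $\eta\to0$. The inductances and capacitances are arbitrary.

For $\mu=\mathcal B_\zeta=0$, we have $M=(\mathbb I-\mathbf 1\mathbf 1^\top/n)\Lambda Y$. Conjugation by $\operatorname{diag}(c)$ turns $-\operatorname{diag}(m^0)^{-1}M$ into
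$$
-\big(\mathbb I-r\mathbf 1^\top\Lambda/n\big)Y\operatorname{diag}(c)^{-1}.
$$
By (19), this matrix has an eigenvalue with positive real part once $\vartheta$, and then $\eta$, are fixed small enough.

For $\mathcal B_\zeta>0$, the steady consensus map is $\lambda=(\mathbb I+k_c\mathcal L+\mathcal L^2/\mathcal B_\zeta)^{-1}x$. It tends to averaging as $\mathcal B_\zeta\to0$, so $M$ is continuous at $\mu=\mathcal B_\zeta=0$. Consequently
$$
A_{\rm red}=-\operatorname{diag}(m^0)^{-1}(K^{-1}\Gamma+M)
$$
has an eigenvalue with positive real part for all small $\mu,\mathcal B_\zeta,\Gamma$.

Set $v=0$, $x=\lambda=\mathbf 1$ and $\zeta=0$. Give the bus of DG $i$ the voltage $V^*-\eta-\mu/r_i$. Choose the line currents and $I^{\rm cte}$ so that (4) is at rest. This is an equilibrium, and $I^{\rm cte}>0$ when $\eta$, and then $\mu$, are small.

Since $\mathbf A$ is Hurwitz, a Schur complement shows that $n$ eigenvalues of the Jacobian, multiplied by $\Theta$, tend to those of $A_{\rm red}$ as $\Theta\to\infty$. The equilibrium is therefore unstable for all large $\Theta$.

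(b) Connect two identical DGs to one bus, with $G$ small enough that $\varepsilon=Rr$. Choose $L/R=\tau_d/\ell^2=T$. By symmetry, there is an equilibrium with $v=0$. The antisymmetric mode of its linearization has the characteristic equation
$$
\varepsilon\Big(ms+\frac\gamma K\Big)(1+Ts)+\frac{\tau_pTs^2+k_c\ell Ts+1}{\tau_pTs^2+(1+k_c\ell)Ts+1}=0 .
$$
As $\gamma,\tau_p,k_c\to0$, this reduces to $\varepsilon m\,s(1+Ts)^2+1=0$. By the Routh test, this cubic has roots with positive real part when $\varepsilon m<T/2$. Such roots persist for small positive $\gamma,\tau_p,k_c$. On the other hand, $2T_L+3T_C+T_\lambda\to3T$ as $C,\tau_p\to0$. Given $0<c<1/6$, any choice $\varepsilon m\in(3cT,T/2)$ thus yields a counterexample. ∎

The networks in (a) have widely spread line resistances and time constants. They rule out a certificate valid for all networks, but a particular grid with symmetric weights may still pass the test (15).

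## V. Case Studies

We apply the certificates analytically to the data of the four-bus benchmark in [1], with one DG per bus:

| Quantity | Value |
|---|---|
| Ratings $r$ | $(12,4,8,8)$ A |
| DG resistances | $(0.075,0.06,0.0825,0.09)\ \Omega$ |
| Five line resistances | each $0.15$ or $0.3\ \Omega$ |
| $L_j/R_j$ on every branch | $2$ ms |
| $C_k$ and $1/G_k$ | $2.2$ mF and $(40,30,30,30)\ \Omega$ |
| $K_i,\ \tau_i,\ \tau_i^p,\ \tau_i^d$ | $48,\ 5$ s, $1$ ms, $10$ ms |

The base tuning has no permanent leakage and violates (14), as reported in [1]. The first tuning strategy there adds $\mathcal B^v=(16,46,17,14)$ and raises $\tau$ to $9$ s.

### A. Case Study 1: The Original Weights

Keep the symmetric weights, $\mu=0.01$ and $\mathcal B_\zeta=10^{-5}$. Assume that $\ell\ge0.1$ and that the five lines join distinct pairs of buses. We show that (15) holds for every $\Gamma>0$.

Let $\Pi=\mathbb I-\mathbf 1\mathbf 1^\top/4$. In steady state, $e=\mathcal Fx$, where $\mathcal F=\mathbb I-(\mathbb I+k_c\mathcal L+\mathcal L^2/\mathcal B_\zeta)^{-1}$. This matrix is symmetric, with $\mathcal F\mathbf 1=0$ and $|\mathcal F-\Pi|\le10^{-3}$. Write $x=x_0\mathbf 1+\Lambda y$ with $\mathbf 1^\top y=0$. Then
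$$
e=\mathcal F\Lambda y,\qquad w=x_0p'+w',\qquad w'=R^{\mathcal G}y+V'+\mu\Lambda(\mathbb I-\mathcal F)\Lambda y,
$$
where $p_i'=p_i+\mu/r_i$ and $V'=(Y_{\mathcal E}+G)^{-1}y$. For $D=\operatorname{diag}(1/p'_i)$, the identity $\mathbf 1^\top e=0$ gives $w^\top DMw=(Dw')^\top e$. It suffices to consider $|y|=1$.

A simple graph with four nodes and five edges has algebraic connectivity $2$, so $Y_{\mathcal E}\ge\Pi/0.15$. Hence $|\Pi V'|^2\le0.15\,y^\top\Pi V'$, that is, $|\Pi V'-0.075y|\le0.075$. The constraint $\sum_kG_kV_k'=0$ gives $|V'-\Pi V'|\le0.018$. Together with $|R^{\mathcal G}-0.075\,\mathbb I|\le0.015$ and $|\Lambda-\mathbb I/6|\le1/12$, these bounds yield
$$
|w'-0.15y|\le0.11,\qquad |e-y/6|\le0.084 .
$$
Thus $w'$ makes an angle below $48^\circ$ with $y$, and $e$ an angle below $31^\circ$.

The vector $r-256\,G\mathbf 1$ has zero sum and norm below $7.3$. The same voltage estimates, applied to it, give $254<p_i'<259$. So $D$ turns any vector by less than $1^\circ$. The angle between $Dw'$ and $e$ is therefore below $80^\circ$, and $(DM)|_{\rm sym}\ge0$.

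Theorem 1 thus gives G.E.S. without permanent leakage for sufficiently large $\tau$. Its threshold grows as $\rho(0)$ decreases, so this conclusion is mainly qualitative.

### B. Case Study 2: Normalized Weights

Now use setting (N). The first adequacy condition holds, so $\varepsilon=0.24$ V. Moreover, $T_L=2$ ms, $T_C\le0.132$ ms and $\varepsilon\tau_i/K_i=25$ ms. In milliseconds, (16) follows from
$$
25\ge4+0.396+2+10/\ell^2,
$$
which holds for $\ell\ge0.74$. Every connected graph on four nodes has algebraic connectivity at least $2-\sqrt2$. Choosing $\hat a_{il}=16$ on its edges gives $\ell\ge16(2-\sqrt2)/12>0.78$.

The original value $\tau=5$ s is therefore certified with no permanent leakage and with exact containment. This holds for every connected arrangement of the lines, every connected communication graph with these weights, and all constant current loads.

## VI. Conclusion and Future Work

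For the closed loop of [1], the monotonicity hypothesis can be replaced by one diagonal stability test. With rating-normalized weights and $\mu=\mathcal B_\zeta=0$, even this test is unnecessary. The bound (16) then gives G.E.S. for any positive leakage slope, and the converter voltages never leave their band. When sharing is feasible inside the band, its steady-state error can be made arbitrarily small without changing the time constants.

We do not obtain a decay rate that is uniform in the leakage or in the network size. The best constants in (16), and an exact stability criterion for symmetric weights with unequal ratings, are not determined here. Constant-power loads and communication delays lie outside the model and are natural next steps.
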